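# Optimal Minibatch Losses for Discrepancy with Linear Hypotheses and the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrepancy GAN (DGAN) of Adlam, Cortes, Mohri and Zhang trains a generator on the empirical discrepancy between two batches of size $b$. The minimizer of this objective can be suboptimal by order $1/\sqrt b$. We determine how much better any loss computed from such batches can do, when its guarantee must hold for every family of generators. We work with linear hypotheses, the squared loss, and data in the unit ball of $\mathbb R^d$, $d\ge2$. Uniformly in $d$ and $b$, the best approximation factor is
$$\exp\Big(\Theta\Big(\frac1b\log\Big(1+\frac{\sqrt d}{\log b}\Big)\Big)\Big),$$
and the best excess discrepancy is $\Theta(1/(b\log b))$. These gains require a weak training signal. If a $[0,1]$-valued loss must separate generators by a margin $e^{-\Lambda}$, with $3\log b\le\Lambda\le b$, its excess discrepancy is $\Omega(1/(\sqrt{b\Lambda}+\Lambda\log b))$. This last bound is attained up to a factor depending only on $d$.

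## 1 Introduction

A generative adversarial network (GAN) is designed around a divergence between distributions, but it is trained on minibatches. Stochastic gradient descent therefore minimizes the expectation of a batch loss, which may rank generators differently from the divergence. Running it for longer does not remove this error.

Adlam et al. [1] take as their divergence the *discrepancy* of Mansour et al. [16]. For linear hypotheses and the squared loss, it is proportional to the spectral norm of the difference between two second-moment matrices. Their DGAN algorithm evaluates this norm on batches. They support the substitution with an estimation bound of order $1/\sqrt b$, and they report that wider embeddings call for more samples. Are these limits of their loss, or of every loss that sees $b$ real and $b$ generated points?

We answer this question by optimizing over all batch losses. A loss has *factor* $\kappa$ if its minimizer over any family of generators has at most $\kappa$ times the least discrepancy in the family. It has *excess* $\epsilon$ if the same holds with additive error $\epsilon$. For data in the unit ball of $\mathbb R^d$, $d\ge2$, and even $b$, the results are as follows.

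| Loss | Excess | Logarithm of the factor |
|---|---|---|
| DGAN loss | $\Theta(1/\sqrt b)$ | $\infty$ |
| Trace loss (Section 3.1) | at most $2/b$ | at most $(\log d)/b$ |
| Best loss for each criterion | $\Theta(1/(b\log b))$ | $\Theta\big(\log(1+\sqrt d/\log b)/b\big)$ |

All constants are absolute. In particular, the best excess does not deteriorate with the dimension, and the smallest batch that allows a factor of two has size $\log_2d+O(\log\log d)$.

We also quantify the price of these gains. If a $[0,1]$-valued loss must separate generators by a margin $b^{-O(1)}$, it can improve on the excess of DGAN by at most a factor $O(\sqrt{\log b})$. In each fixed dimension, we determine the trade-off for all margins between $e^{-b}$ and $b^{-3}$.

The bias of minibatch GAN objectives was studied by Bellemare et al. [4] and Bińkowski et al. [5]. The closest model to ours is that of Kimpara et al. [11]. They use the polynomial form of expected batch losses to study losses that are minimized at the true distribution. We ask how well a prescribed divergence can be minimized when the true distribution may be out of reach. Lower bounds for *estimating* a divergence [10, 15] do not answer this question, because training averages over many batches.

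The optimal factor turns out to be a question about approximating the cube by a sublevel set of a homogeneous polynomial. Barvinok [2] studied such approximations for general norms, and Li [14] recently studied the cross-polytope. For the cube, Barvinok and Veomett [3] record the factor $d^{1/b}$ in degree $b$. Varjú [19] proved Kroó's density conjecture for polytopes, which gives the factor $1+o(1/b)$ for each fixed $d$. Colbrook [6] has since proved the conjecture for all symmetric convex bodies. Our contribution to this question is a pair of bounds that match jointly in the dimension and the degree. We claim no priority for its fixed-dimension case.

Several of our tools are borrowed. The factor $\log b$ has the same origin as the logarithm in Harris's Markov inequality for homogeneous polynomials [7, 18]. The lower bound in $d$ uses symmetrization as in Nisan and Szegedy [17]. The matching construction adapts the search algorithm of Høyer, Mosca and de Wolf [9], together with the Blaschke-product argument familiar from Müntz approximation. The construction for large margins follows the strategy of Lepski et al. [13], who smooth a functional and then estimate it without bias.

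Section 2 defines batch losses and states the three main theorems. Section 3 describes the losses that attain the upper bounds. Appendix A lists the classical inequalities we use, and Appendix B contains all proofs.

## 2 Batch losses

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. Its points may be raw data or the outputs of a fixed embedding. For a real distribution $P$ and a generated distribution $Q$ on $\mathcal X$, put
$$M=\mathbb E_{Y\sim Q}[YY^\top]-\mathbb E_{X\sim P}[XX^\top],\qquad D(P,Q)=\|M\|.$$
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the trace norm. For vectors, $\|\cdot\|$ is the maximum norm. Note that $\|M\|\le1$ and $\|M\|_1\le2$.

For the squared loss and linear hypotheses of Euclidean norm at most one, the discrepancy equals $4D(P,Q)$. (The constant is printed as $2$ in [1]; it plays no role here.) We write $c,C$ for positive absolute constants that may change from line to line. Logarithms are natural, and a *form* is a homogeneous polynomial.

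A *batch loss* is a bounded measurable function $L\colon\mathcal X^b\times\mathcal X^b\to\mathbb R$. We write $L(P,Q)$ for its expectation on independent samples $X_1,\dots,X_b\sim P$ and $Y_1,\dots,Y_b\sim Q$. The loss has *excess* $\epsilon$ if, for all $P,Q,Q'$,
$$D(P,Q')>D(P,Q)+\epsilon\quad\Longrightarrow\quad L(P,Q')>L(P,Q).\tag{1}$$
Equivalently, every minimizer of $L(P,\cdot)$ over every family of generators is within $\epsilon$ of the infimum of $D(P,\cdot)$ over that family. The loss has *factor* $\kappa\ge1$ if (1) holds with $\kappa D(P,Q)$ in place of $D(P,Q)+\epsilon$. Let $\epsilon^*(d,b)$ and $\kappa^*(d,b)$ be the infima of these quantities over all batch losses.

### 2.1 The DGAN loss

Let $Z_j=Y_jY_j^\top-X_jX_j^\top$. These matrices are independent with mean $M$, and satisfy $\|Z_j\|\le1$ and $\|Z_j\|_1\le2$. With a fixed embedding, Algorithm 1 of [1] uses the loss $\|\frac1b\sum_jZ_j\|$.

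**Proposition 1.** *For $b\ge2$, the DGAN loss has excess $\sqrt{2/b}$. There is a distribution $P$ for which it strictly prefers a point mass $Q'$ with $D(P,Q')=1/(6\sqrt b)$ to $P$ itself. In particular, it has no finite factor.*

Thus a sharper analysis cannot improve the rate $1/\sqrt b$. The loss has to change.

### 2.2 Dimension and batch size

**Theorem 2.** *Let $d\ge2$, let $b\ge2$ be even, and put $u=\sqrt d/\log b$. Then $\rho=\kappa^*(d,b)^b$ satisfies*
$$\rho\log^2\rho\ge cu^2\qquad\text{and}\qquad\rho\le1+C(u+u^2).$$
*Consequently, for all $d,b\ge2$,*
$$\frac cb\log\Big(1+\frac{\sqrt d}{\log b}\Big)\le\log\kappa^*(d,b)\le\frac Cb\log\Big(1+\frac{\sqrt d}{\log b}\Big).$$

There is a transition at $d\approx\log^2b$. Below it, the optimal factor is $1+\Theta(\sqrt d/(b\log b))$. As $u\to\infty$ with $b$ even, it is $(d/\log^2b)^{(1+o(1))/b}$.

For additive error, the dimension disappears.

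**Theorem 3.** *For all $d,b\ge2$,*
$$\frac c{b\log b}\le\epsilon^*(d,b)\le\frac C{b\log b}.$$

Neither inequality follows from Theorem 2. The upper bound must hold for arbitrarily large $d$. The lower bound must cover inhomogeneous polynomials, and an additive guarantee says nothing about their lowest-order terms.

### 2.3 Margins

Condition (1) allows the two expected losses to be extremely close. We say that $L$ has excess $\epsilon$ *with margin* $\gamma$ if it takes values in $[0,1]$ and the premise of (1) implies $L(P,Q')\ge L(P,Q)+\gamma$. By Hoeffding's inequality, $O(\gamma^{-2})$ batches then suffice to order such a pair with constant confidence. Let $\epsilon^*(d,b,\gamma)$ be the corresponding infimum.

**Theorem 4.** *Let $d,b\ge2$ and $3\log b\le\Lambda\le b$, and put $B=\sqrt{b\Lambda}+\Lambda\log b$. Then*
$$\frac cB\le\epsilon^*(d,b,e^{-\Lambda})\le C\min\Big\{\frac{\sqrt d}{B},\ \frac{\log\min(d,b)}{\sqrt{b\Lambda}}\Big\}.$$

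The bounds match in each fixed dimension. For $\Lambda\le b/\log^2b$, they differ by a factor $O(\log\min(d,b))$.

Each lower bound in Theorems 2–4 uses a single fixed $P$. These bounds therefore remain valid if the loss knows the real distribution exactly and only the generated batch is limited.

## 3 Algorithms

Throughout, $x\in\mathbb R^d$ denotes the vector of eigenvalues of $M$. Our losses are built from the following observation.

**Lemma 5.** *For every symmetric polynomial $\Phi$ of degree at most $b$, there is a batch loss, polynomial in the samples, with $L(P,Q)=\Phi(x)$.*

### 3.1 Trace loss

The simplest choice is $\Phi(x)=\sum_ix_i^b$. It gives a cycle estimator of the kind used for spectrum estimation [12].

**Proposition 6.** *For even $b$, the loss $\operatorname{tr}(Z_1\cdots Z_b)$ can be computed in $O(bd)$ arithmetic operations. It has factor $d^{1/b}$ and excess $2/b$.*

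By Theorem 2, the logarithm of this factor is optimal up to a constant whenever $d\ge\log^3b$.

### 3.2 Search loss

The trace loss errs because it counts every eigenvalue near the largest one. To count only one, suppose that $\pi(y)$ is a probability vector supported on $\{i:|y_i|>1\}$ whenever this set is nonempty. Then
$$\|x\|^r=\sum_i\int_0^{|x_i|}r\,w^{r-1}\,\pi_i(x/w)\,dw.\tag{2}$$
If $r$ is even and $\pi$ is replaced by a polynomial map of degree less than $r$ that is even in each variable, the right side becomes a form of degree $r$.

We take this map to be the output distribution of a search procedure. The search starts from a *subprobability vector* $\omega$, meaning that $\omega_i\ge0$ and $\sum_i\omega_i\le1$.

**Proposition 7.** *Let $r$ be even and larger than an absolute constant, let $T=\log r$, and let $1\le a\le T$. For every $d$, there is a polynomial $H(x,\omega)$ on $\mathbb R^d\times\mathbb R^d$ with the following properties.*

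1. *It is homogeneous of degree $r$ in $x$, has degree at most $T^3$ in $\omega$, and is invariant under simultaneous permutations of $x$ and $\omega$.*
2. *If $\|x\|=1$ and $\omega$ is a subprobability vector, then $-r^{-5}\le H(x,\omega)\le1+r^{-5}$.*
3. *If, in addition, $1\le\nu\le4T^2$ and some $i$ has $|x_i|=1$ and $\omega_i\ge1/(\nu a^2)$, then $H(x,\omega)\ge\exp(-C\nu a/T)$.*

Uniform weights give Theorem 2. For Theorem 3, the bound $\|M\|_1\le2$ lets us take $\omega_i\approx|x_i|/2$. The relative error in the norm is then of order $1/(\|x\|\,r\log r)$, so the additive error does not depend on $d$.

### 3.3 Determinant loss

A form of high degree varies over too many orders of magnitude to have a large margin. For that regime, we start from
$$\|M\|=\int_0^1\Big(1-\prod_i\mathbf 1\{|x_i|\le t\}\Big)dt$$
and replace the indicator by a band-limited function. The product becomes a determinant, whose growth at complex arguments is controlled by the trace norm.

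**Proposition 8.** *For $d\ge2$ and $1\le\sigma\le b/200$, there is a batch loss $F$ such that, for all $P,Q$,*
$$|F(P,Q)-D(P,Q)|\le\frac{C\log\min(d,b)}{\sigma},\qquad\mathbb E[F^2]\le Ce^{C\sigma^2/b}.$$

## 4 Conclusion

For linear hypotheses and the squared loss, changing the batch loss reduces the excess discrepancy of DGAN from order $1/\sqrt b$ to order $1/(b\log b)$ in every dimension $d\ge2$, and no further. The losses attaining this rate have large constants and, by Theorem 4, necessarily tiny margins. We do not propose them for practical use.

Our lower bounds concern losses that work for all families of generators. They do not cover guarantees restricted to convex families, such as the ensembles of [1], or algorithms that accumulate second moments across batches. The exact dependence on $d$ in Theorem 4 remains open.

## References

[1] B. Adlam, C. Cortes, M. Mohri, N. Zhang. Learning GANs and ensembles using discrepancy. NeurIPS, 2019.

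[2] A. Barvinok. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, 2003.

[3] A. Barvinok, E. Veomett. The computational complexity of convex bodies. arXiv:math/0610325.

[4] M. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

[5] M. Bińkowski, D. Sutherland, M. Arbel, A. Gretton. Demystifying MMD GANs. ICLR, 2018.

[6] M. Colbrook. Homogeneous polynomial approximation on symmetric convex bodies: a proof of Kroó's conjecture. arXiv:2610.38877.

[7] L. Harris. A Bernstein–Markov theorem for normed spaces. *J. Math. Anal. Appl.*, 1997.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[9] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. ICALP, 2003.

[10] K. Ji, Y. Liang. Minimax estimation of neural net distance. NeurIPS, 2018.

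[11] D. Kimpara, R. Frongillo, B. Waggoner. Proper losses for discrete generative models. ICML, 2023.

[12] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[14] X. Li. Low-degree polynomial approximation of the cross-polytope. arXiv:2609.17614.

[15] T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

[16] Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. COLT, 2009.

[17] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[18] Sz. Révész, Y. Sarantopoulos. On Markov constants of homogeneous polynomials over real normed spaces. *East J. Approx.*, 2003.

[19] P. Varjú. Approximation by homogeneous polynomials. *Constr. Approx.*, 2007.

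## A Classical inequalities

**Chebyshev–Bernstein.** Suppose a polynomial $q$ of degree at most $k$ satisfies $|q|\le1$ on $[-W,W]$. Then $|q(v)|\le(2|v|/W)^k$ for real $|v|\ge W$, and $|q(z)|\le(1+2|z|/W)^k$ for complex $z$.

**Markov.** If $q$ has degree at most $k$, then $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$.

**Exponential type.** Suppose an entire function $\phi$ has exponential type at most $\sigma$ and $|\phi|\le1$ on $\mathbb R$. Then $|\phi(z)|\le e^{\sigma|\operatorname{Im}z|}$, and $|\phi'|\le\sigma$ on $\mathbb R$.

**Polarization.** If a form of degree $j$ is bounded by one on the unit ball of a normed space, its associated symmetric $j$-linear form has norm at most $j^j/j!\le e^j$.

## B Proofs

### B.1 Elementary losses

**Proof of Proposition 1.** By Jensen's inequality, $L(P,Q)\ge D(P,Q)$. The mean squared Frobenius norm of $\frac1b\sum_jZ_j-M$ is at most $2/b$, so $L(P,Q)\le D(P,Q)+\sqrt{2/b}$. This proves the first claim.

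Let $P$ be uniform on $\{0,e_1\}$, and let $Q'$ be the point mass at $(1/2+1/(6\sqrt b))^{1/2}e_1$. Since $\sqrt b\binom{2b}b4^{-b}$ increases with $b$,
$$L(P,P)=\frac{\mathbb E|\mathrm{Bin}(2b,1/2)-b|}{b}=\binom{2b}b4^{-b}\ge\frac{3\sqrt2}{8\sqrt b}.$$
By Cauchy–Schwarz, $L(P,Q')\le\sqrt{1/(4b)+1/(36b)}=\sqrt{10}/(6\sqrt b)$, which is smaller. ∎

**Proof of Lemma 5.** By Newton's identities, $\Phi(x)$ is a linear combination of products of the power sums $\operatorname{tr}M^j$, each of total degree at most $b$. It is thus a polynomial of degree at most $b$ in the entries of $M$. In each monomial, replace the $j$th factor by the corresponding entry of $Z_j$. Independence gives the required expectation. ∎

**Proof of Proposition 6.** Write $Z_j=A_jJA_j^\top$, with $A_j=[Y_j,X_j]$ and $J=\operatorname{diag}(1,-1)$. The loss is the trace of the product of the $2\times2$ matrices $JA_j^\top A_{j+1}$, with indices taken cyclically. Its expectation is $\sum_ix_i^b$. With $t=\|x\|$, this lies between $t^b$ and $\min(dt^b,2t^{b-1})$. Finally, $(2t^{b-1})^{1/b}\le t+2/b$ by the AM–GM inequality. ∎

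### B.2 Lower bounds

**Lemma 9.** *Let $q$ have degree at most $k$, and suppose that $|q(v)|\le(1+|v|)e^{a|v|}$ for $v\in[-W,W]$, where $a\ge0$. Then, for complex $|z|\le R$,*
$$|q(z)|\le e(1+R)\exp\Big(aR\Big(1+\log_+\frac WR\Big)+\frac{2kR}W\Big).$$

*Proof.* By the Chebyshev–Bernstein inequality, for all real $v$,
$$\log|q(v)|\le\log(1+|v|)+a\min(|v|,W)+k\log_+(2|v|/W).$$
Let $U$ be a standard Cauchy variable. Poisson's formula, applied to each linear factor of $q$, gives
$$\log|q(z)|\le\mathbb E\log|q(\operatorname{Re}z+U\operatorname{Im}z)|.$$
The argument on the right has modulus at most $RV$, where $V=\sqrt{1+U^2}$ satisfies $\Pr(V>s)\le1/s$. Integrating this tail bound gives
$$\mathbb E\log(1+RV)\le1+\log(1+R),\quad\mathbb E\min(RV,W)\le R\Big(1+\log_+\frac WR\Big),\quad\mathbb E\log_+\frac{2RV}W\le\frac{2R}W.$$
The lemma follows. ∎

**Proof of the lower bound in Theorem 2.** Suppose that $L$ has factor $\kappa>1$.

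*Step 1: reduction to a form.* For $\|x\|\le1/(2d)$, let $Q_x$ put mass $1/(2d)+x_i$ on $e_i$ and the remaining mass on $0$. Let $P=Q_0$, so that $D(P,Q_x)=\|x\|$. The function $\Phi(x)=L(P,Q_x)-L(P,P)$ is a polynomial of degree at most $b$, and it is positive for $x\ne0$ in this range.

Let $H$ be the lowest nonzero homogeneous part of $\Phi$, and let $r$ be its degree. For $\|x\|=\|x'\|=1$, $\kappa'>\kappa$ and small $\tau>0$, we have $\Phi(\tau\kappa'x)>\Phi(\tau x')>0$. Dividing by $\tau^r$ and passing to the limit gives $\kappa^rH(x)\ge H(x')\ge0$. Hence $2\le r\le b$ and, after rescaling $H$,
$$e^{-\lambda}\|x\|^r\le H(x)\le\|x\|^r,\qquad\lambda=r\log\kappa.$$

*Step 2: a polynomial that detects one raised coordinate.* Put $\mu=\min(\lambda,1)$ and define $\eta$ by $(1+\eta)^r=e^\lambda(1+\mu)$. Let
$$f(s)=\frac{H(\mathbf 1+\eta s)-H(\mathbf 1)}\mu.$$
Then $f(0)=0$, and $1\le f\le3e^\lambda$ at every other point of $\{0,1\}^d$. Let $f_K$ be the part of $f$ of degree at most $K$, and put $\beta=\lambda\log r$. We claim that
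$$|f-f_K|\le1/4\ \text{ on }\{0,1\}^d\quad\text{for some }K\le C\beta.\tag{3}$$

If $\lambda>r$, take $K=r$. Otherwise $\eta\le7\lambda/r$. For $\|s\|\le1$ and real $v$, the bounds on $H$ give
$$|H(\mathbf 1+\eta vs)-H(\mathbf 1)|\le\min(1,\lambda+r\eta|v|)\,e^{r\eta|v|}.$$
Thus $|f(vs)|\le7(1+|v|)e^{7\lambda|v|}$. For $R\ge1$, Lemma 9 with $W=rR$ gives $|f(zs)|\le CRe^{C\beta R}$ on $|z|\le R$. By Cauchy's estimates,
$$|f(s)-f_K(s)|\le CRe^{C\beta R}(3/R)^{K+1}\qquad(\|s\|\le3,\ R\ge6).\tag{4}$$

Suppose that $\beta$ is below a small absolute constant. Taking $R=1/\beta$ and $K=1$ makes the right side of (4) at most $1/4$. Since $f_1$ is linear and $f(e_1)\ge1$, we get $f(-3e_1)\le-2$. But $d\ge2$ and $\eta\le2/3$, so $\|\mathbf 1-3\eta e_1\|=1$. This gives $|f(-3e_1)|\le(1-e^{-\lambda})/\mu\le1$, a contradiction. Hence $\beta\ge c$, and (4) with $R=6$ proves (3).

*Step 3: symmetrization.* Let $\phi(p)=\mathbb Ef_K(s)$, where the $s_i$ are independent Bernoulli$(p)$ variables. This polynomial has degree at most $K$ and is bounded by $4e^\lambda$ on $[0,1]$. Moreover, $\phi'(0)=\sum_if_K(e_i)\ge3d/4$. Markov's inequality gives
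$$d\le Ce^\lambda K^2\le Ce^\lambda\lambda^2\log^2r.$$
Since $r\le b$ and $e^\lambda\le\kappa^b$, letting $\kappa$ decrease to $\kappa^*$ proves $\rho\log^2\rho\ge cu^2$. ∎

The other two lower bounds follow from one lemma. It limits how closely the level sets of a polynomial can follow the corners of $\max(z_1,z_2)$.

**Lemma 10.** *Let $\Phi$ be a real polynomial in two variables, and put $g(t)=\Phi(t,t)$. Let $0<w\le1$ and $\Lambda\ge2+\log(1/w)$. Suppose that:*

1. *$|\Phi|\le1$ at all complex points whose coordinates are within distance $w$ of $[-1,1]$;*
2. *$g(1/8)-g(-1/8)\ge e^{-\Lambda}$;*
3. *$\Phi(z')\ge\Phi(z)$ whenever $z,z'\in[-1,1]^2$ and $\max z'\ge\max z+\epsilon$.*

*Then $\epsilon\ge ch$, where $h=(\Lambda/w+\Lambda\log\Lambda)^{-1}$.*

*Proof.* We may assume that $\theta=\epsilon/h\le1/2$, so that $\epsilon\le1/4$. Cauchy's estimate gives $|g'|\le1/w\le e^\Lambda$ on $[-1,1]$.

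Let $t_0$ maximize $|g'(t)|e^{-6\Lambda|t|}$ on $[-1,1]$. By condition 2, the maximum exceeds $e^{-2\Lambda}$, whereas the value for $|t|\ge1/2$ is at most $e^{-2\Lambda}$. With $S=|g'(t_0)|$, we therefore have
$$|t_0|<1/2,\qquad S\ge e^{-2\Lambda},\qquad|g'(t)|\le Se^{6\Lambda|t-t_0|}\ \text{ on }[-1,1].$$
Define
$$G(v)=\frac{g(t_0+hv)-g(t_0)}{Sh},\qquad f(v)=\frac{\Phi(t_0,t_0+hv)-g(t_0)}{Sh},\qquad W=\frac w{4h}.$$
For real $|v|\le W$, condition 3 gives
$$G(v_+-\theta)\le f(v)\le G(v_++\theta).\tag{5}$$
Thus $|f|$ and $|G|$ are at most $C(1+|v|)e^{6\Lambda h|v|}$ on $[-W,W]$.

On the complex disc of radius $4W$, both functions are bounded by $2/(Sh)\le e^{C\Lambda}$. Their Taylor polynomials of some degree $k\le C\Lambda$ are therefore within $1$ of them on the disc of radius $2W\ge1$.

Apply Lemma 9 to these Taylor polynomials with $R=1$. Since $\Lambda/4\le W\le\Lambda^2$ and $\Lambda h\le1/\log\Lambda$, we obtain $|f|,|G|\le C$ on the unit disc. Hence $|f''|,|G''|\le C$ on $[-3/4,3/4]$.

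Now $f(0)=G(0)=0$ and $G'(0)=\pm1$. For $0<v\le1/4$, (5) gives $f(v)=\pm v+O(\theta+v^2)$ and $f(-v)=O(\theta)$. The bound on $f''$ gives $f(v)+f(-v)=O(v^2)$. Therefore $v\le C(\theta+v^2)$. Taking $v$ to be a small absolute constant yields $\theta\ge c$. ∎

**Proof of the lower bounds in Theorems 3 and 4.** Let $P$ be the point mass at $0$. For $z\in[-1,1]^2$, let $Q_z$ put mass $m_i=(2+z_i)/8$ on $e_i$, $i=1,2$, and mass $m_0=1-m_1-m_2$ on $0$. Then $D(P,Q_z)=(2+\max z)/8$, and $\Phi(z)=L(P,Q_z)$ is a polynomial of degree at most $b$.

Suppose that $L$ has excess $\epsilon>0$. Condition 3 of Lemma 10 then holds with $9\epsilon$ in place of $\epsilon$. We may assume that $9\epsilon\le1/16$.

For Theorem 3, let $A=g(1/8)-g(-1/8)$, which is positive by (1). Condition 3 gives $0\le\Phi-g(-1/8)\le A$ on $[-1/16,1/16]^2$. Applying the Chebyshev–Bernstein inequality in each variable gives $|\Phi-g(-1/8)|\le65^{2b}A$ for complex $|z_1|,|z_2|\le2$. After normalization, Lemma 10 applies with $w=1$ and $\Lambda=2b\log65$. It gives $\epsilon\ge c/(b\log b)$.

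For Theorem 4, take $w=\frac12\sqrt{\Lambda/b}$. On the complex region in condition 1, the masses $m_i$ sum to one, have real parts at least $1/16$, and have imaginary parts at most $w/4$ in modulus. Since $0\le L\le1$,
$$|\Phi|\le(|m_0|+|m_1|+|m_2|)^b\le(1+Cw^2)^b\le e^{C\Lambda}.$$
The margin gives $g(1/8)-g(-1/8)\ge e^{-\Lambda}$. Since $\Lambda\ge3\log b$, Lemma 10 applies to the normalized polynomial with $C\Lambda$ in place of $\Lambda$. It gives $\epsilon\ge c/B$. ∎

### B.3 The search loss

We first construct a threshold test that has resolution $1/(m\log m)$ and controlled growth.

**Lemma 11.** *For every sufficiently large integer $m$, there are an even real polynomial $p$ of degree at most $2m$ and a function $F\colon\mathbb R\to[0,1]$ such that:*

1. *$F(y)\le1/3$ if $|y|\le1$, and $F(y)\ge2/3$ if $\log|y|\ge C/(m\log m)$;*
2. *$|p(y)-F(y)|\le e^{-cm^{1/4}}\max(1,|y|)^{2m}$ for all real $y$.*

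*Proof.* Put $\alpha=m^{-1/4}$, $\tau_0=(\log m)/(4\pi)$ and $v_0=10/\tau_0$. The Fejér density
$$K(v)=\frac{1-\cos\tau_0v}{\pi\tau_0v^2}=\frac1{2\pi}\int_{-\tau_0}^{\tau_0}\Big(1-\frac{|\tau|}{\tau_0}\Big)e^{i\tau v}\,d\tau$$
has mass less than $0.07$ on $(v_0,\infty)$. Write $s=2m\log|y|$, and define
$$G(s)=\frac45\int_{-\infty}^se^{\alpha v}K(v-v_0)\,dv,\qquad F(y)=\min(G(s),1),\qquad F(0)=0.$$
The function $G$ is increasing, with $G(0)\le0.07$ and $G(2v_0)\ge0.8\cdot0.86>2/3$. This proves the first claim.

For $s\ge0$ we have $G(s)\le\frac45e^{\alpha s}$, so $G(s)>1$ forces $s>1/(5\alpha)$. Therefore $|F(y)-G(s)|\le e^{-c/\alpha}e^s$. It remains to approximate $G$.

Consider bounded holomorphic functions on the strip $0<\operatorname{Re}z<1$, with the supremum norm. Define the functional
$$\mathcal A(f)=\frac2{5\pi}\int_{-\tau_0}^{\tau_0}\Big(1-\frac{|\tau|}{\tau_0}\Big)\frac{e^{-i\tau v_0}}{\alpha+i\tau}f(\alpha+i\tau)\,d\tau.$$
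For $f_s(z)=e^{sz}$, which has norm $\max(1,e^s)$, Fubini's theorem gives $\mathcal A(f_s)=G(s)$.

The Blaschke factor of the strip that vanishes at $j/m$ is
$$B_j(z)=\frac{e^{i\pi z}-e^{i\pi j/m}}{e^{i\pi z}-e^{-i\pi j/m}}.$$
For $|\tau|\le\tau_0$,
$$1-|B_j(\alpha+i\tau)|^2\ge\frac{\sin(\pi\alpha)\sin(\pi j/m)}{\cosh^2(\pi\tau/2)}\ge2m^{-1/2}\sin(\pi j/m).$$
Since $\sum_{j=1}^{m-1}\sin(\pi j/m)\ge m/2$, the product of these factors has modulus at most $e^{-\sqrt m/2}$ on the segment of integration. Hence $\mathcal A$ has norm at most $(\tau_0/\alpha)e^{-\sqrt m/2}$ on the subspace of functions that vanish at $1/m,\dots,(m-1)/m$.

Extend this restriction by the Hahn–Banach theorem. The difference between $\mathcal A$ and the extension vanishes on that subspace, so it has the form $f\mapsto\sum_jc_jf(j/m)$. Evaluating at $f_s$ gives
$$\Big|G(s)-\sum_{j=1}^{m-1}c_jy^{2j}\Big|\le\frac{\tau_0}\alpha e^{-\sqrt m/2}\max(1,|y|)^{2m}.$$
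Take $p(y)=\sum_j(\operatorname{Re}c_j)y^{2j}$. ∎

The next lemma is a polynomial version of the search of [9], which alternates amplification with error reduction. Let $\pi(\xi,\omega)$ be a polynomial map into $\mathbb R^d$. For fixed $\omega$, let $N(\pi)$ be the sum of the absolute values of all coefficients of all its coordinates, viewed as polynomials in $\xi$. We say that $\pi$ has *size* at most $k$ if its total degree is at most $k$ and $1+N(\pi)\le e^k$ for every subprobability vector $\omega$.

Define
$$\pi\oplus\pi'=\pi+\Big(1-\sum_i\pi_i\Big)\pi'.$$
This operation is associative and preserves subprobability vectors. Under it, size bounds add and the missing masses $1-\sum_i\pi_i$ multiply.

**Lemma 12.** *For integers $J\ge0$ and $n\ge1$, there is a permutation-equivariant polynomial map $\pi(\xi,\omega)$ of size at most $Cn^22^J$ such that, for $\xi\in[0,1]^d$ and every subprobability vector $\omega$:*

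1. *$\pi$ is a subprobability vector, with mass at most $4^{-n}$ on $\{i:\xi_i\le1/3\}$;*
2. *if some $i$ has $\xi_i\ge2/3$ and $\omega_i\ge4^{-J}$, then $\pi$ has total mass at least $1-4^{-n}$.*

*Proof.* Put $\theta_j=8^{-n}2^{-j-1}$. Let $E_j(t)$ be the probability that a majority of $N_j$ independent coins of bias $t$ show heads. By Hoeffding's inequality, some $N_j\le C(n+j)$ ensures that $E_j\le\theta_j$ on $[0,1/3]$ and $E_j\ge1-\theta_j$ on $[2/3,1]$. The absolute values of the coefficients of $E_j$ sum to at most $3^{N_j}$.

Define
$$a_i^0=\omega_iE_0(\xi_i),\qquad A_j=\sum_ia_i^j,\qquad a_i^{j+1}=4(1-A_j)\,a_i^j\,E_{j+1}(\xi_i).$$
Since $4A(1-A)\le1$, every $a^j$ is a subprobability vector, and its mass on $\{i:\xi_i\le1/3\}$ is at most $\theta_j$. The sizes satisfy $k_{j+1}\le2k_j+C(n+j)$, so $k_j\le Cn2^j$.

Let $\bar a=a^0\oplus\dots\oplus a^J$ and $Z=\prod_{j<J}(1-A_j)$. For an index $i$ as in the second claim,
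$$A_J\ge a_i^J\ge4^J\omega_iZ\prod_j(1-\theta_j)\ge\tfrac78Z.$$
The missing mass of $\bar a$ is then $Z(1-A_J)\le Z(1-\frac78Z)\le1/2$.

Let $\pi$ be the $\oplus$-sum of $2n$ copies of $\bar a$. The second claim and the size bound follow. The mass of $\pi$ on $\{i:\xi_i\le1/3\}$ is at most $2n8^{-n}\le4^{-n}$. ∎

**Proof of Proposition 7.** We run coarse, reliable searches first and finer ones afterwards.

*Step 1: the levels.* Let $l_1=\lceil\log_2(4T^2)\rceil$. For $0\le l\le l_1$, let $\pi^l$ be the map of Lemma 12 with $n=l+1$ and with the least $J$ such that $4^J\ge a^22^l$. Its size is at most $k_l=C(l+1)^2a2^{l/2}$, and $\sum_lk_l\le T^3$ for large $r$.

Put $m_l=\lfloor c_0r/(a2^l)\rfloor$. Since $\sum_l(l+1)^22^{-l/2}$ converges, a small absolute constant $c_0$ ensures that
$$\sum_l2m_lk_l\le r/2.\tag{6}$$
Also $m_l\ge cr/T^3$, so $\log m_l\ge T/2$. Let $p_l,F_l$ be given by Lemma 11 for $m_l$. There is $\delta=Ca/T\ge1/T$ such that $F_l(v)\ge2/3$ whenever $r\log|v|\ge2^l\delta$.

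Form $\pi^{l_1}\oplus\dots\oplus\pi^0$, using separate variables $\xi^l$ at each level. Let $\pi(y)$ be the result of substituting $\xi_i^l=p_l(y_i)$. Let $\pi^\circ(y)$ be the subprobability vector obtained by substituting $\xi_i^l=F_l(y_i)$.

By (6), $\pi$ has degree at most $r/2$ in $y$, and it is even in each variable. Define $H(x,\omega)$ by the right side of (2). A monomial $y^\alpha$ in $\pi_i$ contributes
$$\frac r{r-|\alpha|}\,x^\alpha x_i^{r-|\alpha|},$$
because $r-|\alpha|$ is positive and even. Together with equivariance and the size bound, this proves property 1.

*Step 2: comparison with $\pi^\circ$.* Let $R=\max(1,\|y\|)$. By Lemma 11, $|p_l(y_i)-F_l(y_i)|\le\eta_0R^{2m_l}$, where $\eta_0=\exp(-c(r/T^3)^{1/4})$.

Each monomial of the composed map has degree at most $k_l$ in $\xi^l$. By (6), its values under the two substitutions differ by at most $((1+\eta_0)^{T^3}-1)R^{r/2}$. The absolute values of the coefficients sum to at most $e^{T^3}$. For large $r$, it follows that
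$$\sum_i|\pi_i(y)-\pi_i^\circ(y)|\le\eta R^{r/2},\qquad\eta=e^{-r^{1/5}}.$$

Let $\|x\|=1$. In (2), substitute $w=e^{-s/r}$ and $y=e^{s/r}x$, so that $R^{r/2}=e^{s/2}$. We obtain
$$|H-I|\le2\eta,\qquad I=\int_0^\infty e^{-s}V(s)\,ds,\qquad V(s)=\sum_{i:|y_i|>1}\pi_i^\circ(y)\in[0,1].$$
This proves property 2.

*Step 3: the search succeeds.* Let $l_0=\lceil\log_2\nu\rceil$ and $s_0=2^{l_0}\delta$. Suppose that $l_0\le l\le l_1$ and $s\ge2^l\delta$. The index in property 3 satisfies the hypothesis of the second claim of Lemma 12 at level $l$. Hence the levels from $l_1$ down to $l$ together contribute mass at least $1-4^{-l-1}$ to $\pi^\circ$.

Of this mass, at most $\sum_{j\ge l}4^{-j-1}=4^{-l}/3$ lies on $\{i:|y_i|\le1\}$. Thus $1-V(s)\le\frac7{12}4^{-l}$. Choosing the largest admissible $l$ gives
$$1-V(s)\le\min\Big\{\frac7{12},\ \frac{4\delta^2}{s^2}+4^{-l_1}\Big\}\qquad(s\ge s_0).$$
Consequently, $\theta=\int_{s_0}^\infty e^{s_0-s}(1-V(s))\,ds$ is at most $\min(7/12,5\delta)$. Therefore
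$$I\ge e^{-s_0}(1-\theta)\ge e^{-s_0-2\theta}\ge e^{-11s_0}.$$
Since $1/T\le s_0\le CT^2$, we have $H\ge I-2\eta\ge e^{-12s_0}$ for large $r$. As $s_0\le C\nu a/T$, this proves property 3. ∎

**Proof of the upper bound in Theorem 2.** For every even $r\ge2$, we construct a symmetric form $H$ of degree $r$ such that
$$\|x\|^r\le H(x)\le\Big(1+\frac{C\sqrt d}{\log r}+\frac{Cd}{\log^2r}\Big)\|x\|^r.\tag{7}$$
If $r$ is bounded, take $\sum_ix_i^r$. If $r$ is large and $d\le T^2$, apply Proposition 7 with $\omega_i=1/d$, $a=\sqrt d$ and $\nu=1$, and rescale.

If $d>T^2$, split the coordinates into $O(d/T^2)$ blocks of size at most $T^2$. Add the forms just constructed for the blocks, and average over permutations of the coordinates. The block containing a largest coordinate gives the lower bound in (7), and each block contributes at most $C\|x\|^r$.

Lemma 5 with $r=b$ now gives $\rho\le1+C(u+u^2)$, and hence $\log\rho\le C\log(1+u)$. In the other direction, $\rho-1\ge\sqrt\rho\log\rho\ge cu$. This proves the last display of the theorem for even $b$. Odd $b$ follows because $\kappa^*$ is nonincreasing in $b$. ∎

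**Proof of the upper bound in Theorem 3.** Every loss has excess $1$, so we may assume that $b$ is large. Let $r=2\lfloor b/4\rfloor$, $T=\log r$ and $N=\lceil T^4\rceil$. Define
$$\omega(v)=\frac{v^2}2\sum_{j<N}\binom{2j}j4^{-j}(1-v^2)^j.$$
For $0<|v|\le1$, the infinite series sums to $1/|v|$. Its coefficients decrease, so its tail is at most $(1-v^2)^N/|v|$. Thus $0\le\omega(v)\le|v|/2$ on $[-1,1]$, and $\omega(v)\ge|v|/4$ when $T^{-2}\le|v|\le1$. Since $\sum_i|x_i|\le2$, the numbers $\omega(x_i)$ form a subprobability vector.

Take $H$ from Proposition 7 with $a=1$, and set
$$\Phi(x)=H\big(x,(\omega(x_i))_i\big)+\frac1T\sum_ix_i^{r+2}.$$
This polynomial is symmetric, and its degree is at most $r+2NT^3\le b$. With $t=\|x\|$, we claim that
$$\big|\max(\Phi(x),0)^{1/r}-t\big|\le\frac C{rT}.\tag{8}$$
The upper estimate follows from $\Phi\le(1+3/T)t^r$. For the lower estimate, there are three cases.

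- If $t\ge T^{-2}$, use property 3 with $\nu=4/t$. It gives $\Phi^{1/r}\ge t\exp(-C/(trT))\ge t-C/(rT)$.
- If $r^{-2}\le t<T^{-2}$, property 2 gives $\Phi\ge t^r(t^2/T-r^{-5})\ge t^{r+3}$. Hence $\Phi^{1/r}\ge t-3t\log(1/t)/r$, and $t\log(1/t)\le\sqrt t\le1/T$.
- If $t<r^{-2}$, the estimate is trivial.

By (8), the loss supplied by Lemma 5 has excess $2C/(rT)$. ∎

### B.4 Losses with a margin

**Proof of Proposition 8.**

*Step 1: smoothing.* Let $m=\lceil\log_2\min(d,b)\rceil+1$. Let $V$ have density proportional to $(\sin v/v)^{2m}$. The normalizing integral is at least $2(0.7)^m$, so $\Pr(|V|\ge s)\le(2/s)^m$ for $s>0$. Put $U=4mV/\sigma$ and $\delta=8m/\sigma$, and define
$$\psi_t(v)=\Pr(v+U>t)-\Pr(v+U<-t).$$
This function is odd, bounded by one, and extends to an entire function of exponential type at most $\sigma/2$. In particular, $|\psi_t(v)|\le\sigma|v|/2$. Set
$$f(W)=\int_0^1\big(1-\det(I-\psi_t(W)^2)\big)\,dt.$$

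Take $W=M$ and write $s=|t-\|M\||$. If $t<\|M\|$, the determinant is at most $2(\delta/s)^m$, by the factor of an eigenvalue of largest modulus. If $t>\|M\|$, one minus the determinant is at most
$$\sum_i\psi_t(x_i)^2\le(\delta/s)^m\sum_i|\psi_t(x_i)|\le(\delta/s)^m\min(d,\sigma).$$
In both cases, the integrand is within $\min(1,(2\delta/s)^m)$ of $\mathbf 1\{t<\|M\|\}$. Since $m\ge2$, we get $|f(M)-\|M\||\le8\delta$.

*Step 2: truncation.* The function $f$ is entire on complex symmetric matrices. By Schur triangularization, the imaginary parts of the eigenvalues of $W$ are the diagonal entries of $\operatorname{Im}W=(W-W^*)/(2i)$ in an orthonormal basis. Their absolute values therefore sum to at most $\|\operatorname{Im}W\|_1$. The exponential-type bound for $1-\psi_t^2$ gives
$$|f(W)|\le2e^{\sigma\|\operatorname{Im}W\|_1}.$$
Let $q$ be the Taylor polynomial of $f$ at $0$ of degree $b$. Cauchy's estimates on the trace-norm ball of radius $104$ show that $|f-q|\le e^{104\sigma}4^{-b}\le2^{-b}$ on the ball of radius $26$.

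*Step 3: unbiased estimation.* Let $F$ be the unique symmetric function of $b$ matrices that is affine in each argument and satisfies $F(W,\dots,W)=q(W)$. Our loss is $F(Z_1,\dots,Z_b)$. Its expectation is $q(M)$, which proves the first inequality.

Let $q_j$ be the symmetric $j$-linear form associated with the degree-$j$ part of $W\mapsto q(M+W)$. By uniqueness,
$$F(Z_1,\dots,Z_b)=\sum_{S\subseteq[b]}\binom b{|S|}^{-1}q_{|S|}\big((Z_i-M)_{i\in S}\big).$$
This is Hoeffding's decomposition [8], and its terms are orthogonal.

For real symmetric $W$ with $\|W\|_1\le1$ and complex $|z|\le R\le24$, Step 2 gives $|q(M+zW)|\le3e^{\sigma R}$. Cauchy's estimate, polarization and $\|Z_i-M\|_1\le4$ then bound each value of $q_j$ above by $3(4e/R)^je^{\sigma R}$ in modulus. Take $R=24\sqrt{j/b}$ and use $\binom bj\ge(b/j)^j$. We obtain
$$\mathbb E[F^2]\le9\sum_{j=0}^b4^{-j}e^{48\sigma\sqrt{j/b}}\le9e^{576\sigma^2/b}\sum_{j\ge0}(e/4)^j.\qquad∎$$

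**Proof of the upper bounds in Theorem 4.** Excess $1$ is vacuous, so we may assume that $b$ is large.

Apply Proposition 8 with $\sigma=c\sqrt{b\Lambda}$. Choose $c\le1/200$ small enough that $\mathbb E[F^2]\le V:=Ce^{\Lambda/6}$. Clipping $F$ to $[-bV,bV]$ changes its expectation by at most $1/b$. The expectation of the clipped loss is thus within
$$\zeta=\frac{C\log\min(d,b)}{\sqrt{b\Lambda}}\ge\frac1b$$
of $D(P,Q)$. After rescaling to $[0,1]$, this loss has excess $3\zeta$ with margin at least $1/(2b^2V)$. Since $b^2\le e^{2\Lambda/3}$, that margin is at least $e^{-\Lambda}$ for large $b$.

This proves the second upper bound. It also proves the first when $\Lambda\le b/\log^2b$, since then $B\le2\sqrt{b\Lambda}$.

Suppose now that $\Lambda>b/\log^2b$, and let $r=2\lfloor\Lambda/4\rfloor$. By (7), there is a symmetric form $H$ in $2d$ variables with
$$e^{-\lambda}\|y\|^r\le H(y)\le\|y\|^r,\qquad\lambda=C\sqrt d/\log r.$$
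As in Lemma 5, $f(v,M)=H(v\mathbf 1+x,v\mathbf 1-x)$ is a form of degree $r$ in $(v,M)$. It lies between $e^{-\lambda}(|v|+\|M\|)^r$ and $(|v|+\|M\|)^r$. Evaluate its symmetric $r$-linear form at $(1,Z_1),\dots,(1,Z_r)$. The resulting loss has expectation $f(1,M)$, and by polarization its modulus is at most $(2e)^r$.

Put $\epsilon=8\lambda/r$; we may assume that $\epsilon<1$. If $\|M'\|>\|M\|+\epsilon$, then $(1+\|M'\|)^r\ge e^{2\lambda}(1+\|M\|)^r$. Hence $f(1,M')-f(1,M)\ge e^\lambda-1\ge\lambda$. After rescaling to $[0,1]$, the margin is at least $\lambda/(2(2e)^r)\ge e^{-\Lambda}$.

In this range, $\log r\ge c\log b$ and $B\le2\Lambda\log b$. Therefore $\epsilon\le C\sqrt d/B$. ∎
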